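\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{The order of a probabilistic entailment: Sharp bounds from quasi conjunctions and interval profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
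Gilio and Sanfilippo characterized p-entailment under coherence by the inclusion of a quasi conjunction of premises in the conclusion. We give a sharp quantitative form of their theorem. Let a p-consistent family of $n$ conditional events p-entail $E|H$, where $H$ does not imply $E$. Let $U(\eps)$ be the supremum of the coherent values of $1-P(E|H)$ when the $i$-th premise has probability at least $1-\eps_i$, with $0<\eps_i<1$. To the greatest subfamily whose quasi conjunction implies $E|H$ we attach a system of intervals, called a profile, and we bound $U$ on both sides by explicit functions of it. For every profile, each bound is attained by some inference for all $\eps$ at once. The upper bound refines Adams' bound $\sum\eps_i$. We deduce that, if $\sum\eps_i<1$, then $U(\eps)$ lies between $3^{-n/3}M$ and $3^{n/3}M/(1-\sum\eps_i)$, where $M$ is a product of some of the $\eps_i$, found with $O(n^2)$ satisfiability tests. The base $3^{1/3}$ is optimal on both sides. We also determine the exponent and the leading constant of $U$ when $\eps_i=w_it^{k_i}$ and $t\to0$. Finally, $U(t,\ldots,t)=O(t^h)$ is shown to be equivalent to the existence of a chain of $h$ quasi conjunctions; the case $h=1$ is the characterization of Gilio and Sanfilippo.
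\end{abstract}
\end{frontmatter}

\section{Introduction}
In Adams' logic of conditionals \cite{Ad75} an inference is accepted when its conclusion can be made as probable as we wish by making the premises sufficiently probable. This relation is called p-entailment. Coherence allows one to study it with no positivity assumption on the conditioning events. In that setting, building on Adams and on Dubois and Prade \cite{DP94}, Gilio and Sanfilippo \cite[Theorem 6]{GS13} proved that a finite p-consistent family p-entails $E|H$ exactly when $H$ implies $E$, or the quasi conjunction of some nonempty subfamily implies $E|H$ in the sense of Goodman and Nguyen. They also showed that, if there are such subfamilies, there is a greatest one, $\cS^*$. Later characterizations use conjunctions \cite{GS19} and iterated conditionals \cite{GS21}.

These characterizations say whether high probability passes from the premises to the conclusion. Our question is how much of it passes. Call $1-P(E|H)$ the uncertainty of $E|H$. The standard general estimate is Adams' inequality: the uncertainty of the conclusion is at most the sum of the uncertainties of the premises. It is sharp for the quasi conjunction of logically independent premises \cite[Theorem 8]{GS13b}, but it can have the wrong order of magnitude. For instance, the uncertainty of $A\vee B$ is the \emph{product} of those of $A$ and $B|A^c$.

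Exact bounds are known for particular rules (see, e.g., \cite{CPS26,Gi02,GS13b,Wa04}). For given numerical data they can be computed by linear programs over the constituents \cite{BG00,WPV04}. Adams and Levine \cite{AL75} analyzed the worst-case uncertainty of unconditional inferences, and Adams \cite{Ad81} continued that study for conditionals. We have not been able to consult \cite{Ad81}, and we claim no priority for first-order asymptotics.

The work closest to ours is that of Bamber \cite{Ba96}, who asks when uncertainties $O(t^{k_i})$ for the premises force uncertainty $O(t^j)$ for the conclusion. He states the answer for $j\le\min k_i$. He also states it for unconditional conclusions, where it is given by the System-$Z^+$ ranking of Goldszmidt and Pearl \cite{GP92}. The general case is left uncharacterized there.

We show that for any p-entailed conclusion $E|H$, with p-consistent premises and $H\nsubseteq E$, the right ranking is the $Z^+$ ranking \emph{of the subfamily $\cS^*$}. It assigns an interval to each member of $\cS^*$, and these intervals determine much more than an exponent. They give lower and upper bounds for the worst-case uncertainty which hold for all premise uncertainties in $(0,1)$ and are the best possible for every system of intervals (Theorem \ref{MAIN}). No logical independence is assumed.

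Section 2 collects the notions and known results that we use. In Section 3 we prove the two bounds and their sharpness, we put them in closed form, and we extend the theorem of Gilio and Sanfilippo to entailment of every order (Theorem \ref{CHAIN}). In Section 4 we compare the worst-case uncertainty with a single product of premise uncertainties, with optimal constants (Theorem \ref{MONO}); then we find its exact asymptotic behavior (Theorem \ref{ASYM}) and examine two examples. Section 5 contains some final comments.

\section{Preliminary Notions and Results}
We fix here the notation for coherence, quasi conjunction and p-entailment, and we state the results taken from \cite{GS13}.

\subsection{Coherence}
We write $AB$, $A\vee B$ and $A^c$ for conjunction, disjunction and negation, $\Omega$ for the sure event, and $A\subseteq B$ when $A$ implies $B$. A conditional event $A|B$, with $B\ne\emptyset$, is true (verified) on $AB$, false (falsified) on $A^cB$, and void on $B^c$.

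Throughout, $\cF_n=\{E_1|H_1,\ldots,E_n|H_n\}$ is the family of premises and $E|H$ is the conclusion. The \emph{constituents} are the nonempty events obtained by fixing the truth values of these $n+1$ conditional events. A \emph{mass} is a nonnegative function $\mu$ on the constituents, extended additively to their disjunctions. For a family $\cG$ of conditional events we set
\[
\cH(\cG)=\bigvee_{A|B\in\cG}B,\qquad \cN(\cG)=\bigvee_{A|B\in\cG}A^cB .
\]
We use the following form of the criterion recalled in \cite[Theorem 1]{GS13}. An assessment $P$ on a subfamily of $\cF_n\cup\{E|H\}$ is coherent if and only if, for every nonempty subset $\cG$ of its domain, there is a mass $\mu$ such that
\begin{equation}\label{COH}
\mu(\cH(\cG))>0,\qquad \mu(AB)=P(A|B)\,\mu(B)\quad\text{for all }A|B\in\cG .
\end{equation}

\begin{remark}\label{LEX}
Let $\mu_1,\ldots,\mu_r$ be masses such that every conditioning event has positive mass under one of them. Put $P(A|B)=\mu_j(AB)/\mu_j(B)$, where $j$ is the first index with $\mu_j(B)>0$. Then $P$ is coherent, because \eqref{COH} holds for the first $\mu_j$ with $\mu_j(\cH(\cG))>0$.
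\end{remark}

\subsection{Quasi conjunction and p-consistency}
The \emph{quasi conjunction} of a nonempty family $\cS$ is $\cC(\cS)=\cN(\cS)^c|\cH(\cS)$. It is false when some member of $\cS$ is false, void when all members are void, and true otherwise. The Goodman--Nguyen \emph{inclusion} $A|B\subseteq E|H$ means that $AB\subseteq EH$ and $E^cH\subseteq A^cB$.

The family $\cF_n$ is \emph{p-consistent} when the assessment $(1,\ldots,1)$ on it is coherent (see \cite[Theorem 4]{GS13}). By \eqref{COH}, this holds if and only if, for every nonempty $\cS\subseteq\cF_n$, some constituent makes $\cC(\cS)$ true.

\subsection{Transmitted uncertainty and p-entailment}
\begin{definition}
Let $\cF_n$ be p-consistent and $\eps\in(0,1)^n$. A coherent assessment $P$ on $\cF_n\cup\{E|H\}$ is \emph{$\eps$-admissible} if $P(E_i|H_i)\ge1-\eps_i$ for every $i$. We set
\[
U(\eps)=\sup\{1-P(E|H): P\text{ is $\eps$-admissible}\},\qquad u(t)=U(t,\ldots,t).
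\]
The family $\cF_n$ \emph{p-entails} $E|H$ if $u(t)\to0$ as $t\to0$.
\end{definition}
If $H\subseteq E$, then $U$ is identically $0$. For the other cases, let $\cK$ be the class of nonempty $\cS\subseteq\cF_n$ with $\cC(\cS)\subseteq E|H$.

\begin{theorem}[{\cite[Theorems 6 and 12]{GS13}}]\label{GS}
Let $\cF_n$ be p-consistent and $H\nsubseteq E$. The following are equivalent: (i) $\cF_n$ p-entails $E|H$; (ii) the assessment $(1,\ldots,1,0)$ on $\cF_n\cup\{E|H\}$ is incoherent; (iii) $\cK$ is nonempty. When they hold, $\cK$ has a greatest element $\cS^*$.
\end{theorem}
In particular, $U$ is identically $1$ when p-entailment fails. So only one case needs a quantitative study, and we give it a name.

\begin{definition}
A \emph{proper inference} is a pair $(\cF_n,E|H)$ such that $\cF_n$ is p-consistent, $H\nsubseteq E$, and $\cF_n$ p-entails $E|H$. For such a pair, $I$ is the set of indices of the members of $\cS^*$, and $\sigma=\sum_{i\in I}\eps_i$.
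\end{definition}

\section{Probabilistic Entailment and Interval Profiles}
The first result shows that the premises outside $\cS^*$ can be ignored when we construct admissible assessments. Related reductions to a relevant subfamily appear in \cite{BGLS02}.

\begin{lemma}\label{EXT}
Let $(\cF_n,E|H)$ be a proper inference and $\eps\in(0,1)^n$. If a mass $\mu$ satisfies $\mu(H)>0$ and
\begin{equation}\label{ADM}
\mu(E_i^cH_i)\le\eps_i\,\mu(H_i)\qquad\text{for all } i\in I,
\end{equation}
then $U(\eps)\ge\mu(E^cH)/\mu(H)$.
\end{lemma}
\begin{proof}
Let $\cS^*\subsetneq\cS\subseteq\cF_n$. We have $E^cH\subseteq\cN(\cS^*)\subseteq\cN(\cS)$ and $\cS\notin\cK$. Hence some constituent $C$ makes $\cC(\cS)$ true and is not contained in $EH$. As $C$ falsifies no member of $\cS$, it is not contained in $E^cH$, and $\cC(\cS^*)$ is not false on $C$. Nor is $\cC(\cS^*)$ true on $C$, since $C\nsubseteq EH$. Thus $C$ is disjoint from $H\vee\cH(\cS^*)$.

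Start from $\cS=\cF_n$, choose such a $C$, delete from $\cS$ the members that $C$ verifies, and repeat until only $\cS^*$ is left. List the unit masses at the chosen constituents, in this order, followed by $\mu$. If some premises still have conditioning events of mass zero under all the listed masses, append the unit mass at a constituent that makes their quasi conjunction true, and repeat. This is possible by p-consistency.

Remark \ref{LEX} now gives a coherent $P$ with $P(E|H)=\mu(EH)/\mu(H)$. Each premise has either probability $1$, or an index $i\in I$ and probability $\mu(E_iH_i)/\mu(H_i)\ge1-\eps_i$.
\end{proof}

Next we rank the constituents. Fix arbitrary real numbers $k_i>0$, called \emph{strengths}. We look for numbers $a_i\ge0$ and $b_i=a_i+k_i$, $i\in I$, such that
\begin{equation}\label{RANK}
a_i=\rho(E_iH_i)\qquad\text{for all }i\in I,
\end{equation}
where the \emph{rank} of a constituent $C$, and of a nonempty disjunction $A$ of constituents, is
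\[
\rho(C)=\max\big(\{0\}\cup\{b_j: j\in I,\ C\subseteq E_j^cH_j\}\big),\qquad \rho(A)=\min_{C\subseteq A}\rho(C).
\]
Up to notation, these are the equations of System-$Z^+$ \cite{GP92}, written for $\cS^*$ and real strengths. Steps 2--4 below are a variant of the procedure of \cite{GP92}; we include the proof for completeness.

\begin{algorithm}\label{ALG}
The input is a proper inference and the strengths.
\begin{enumerate}
\item Set $\cS=\cF_n$. While some $E_i|H_i\in\cS$ has $E_iH_iH^c\cN(\cS)^c\ne\emptyset$, delete it from $\cS$.
\item Set $x=0$ and declare all members of $\cS$ unlabelled.
\item Let $\cT_x$ consist of the members of $\cS$ that are unlabelled or have $b_j>x$. To each unlabelled member with $E_iH_i\,\cN(\cT_x)^c\ne\emptyset$ give the labels $a_i=x$ and $b_i=x+k_i$.
\item If all members are labelled, stop. Otherwise replace $x$ by the least label $b_j>x$ and return to step 3.
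\end{enumerate}
\end{algorithm}

\begin{lemma}\label{RANKS}
For a proper inference, \eqref{RANK} has a unique solution. Algorithm \ref{ALG} finds $\cS^*$ and this solution with $O(n^2)$ satisfiability tests. Moreover, setting $d=\rho(E^cH)$:
\begin{enumerate}
\item[(a)] for $i\in I$, we have $\rho(H_i)=a_i$, and every constituent in $E_i^cH_i$ has rank at least $b_i$;
\item[(b)] $d$ and every nonzero $a_i$ belong to $\{b_j:j\in I\}$;
\item[(c)] every constituent of rank $0$ in $H\vee\cH(\cS^*)$ is contained in $EH$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1 never deletes a member of $\cS^*$, because a constituent that makes $\cC(\cS^*)$ true lies in $H$. By the proof of Lemma \ref{EXT}, it does not stop while $\cS\ne\cS^*$.

Labelling in step 3 does not change $\cT_x$. If $\cT_x\neq\emptyset$, then by p-consistency one of its members satisfies $E_jH_j\cN(\cT_x)^c\ne\emptyset$. After step 3 this member is labelled and has $b_j>x$, so step 4 can be carried out. New labels $b_i$ exceed the current $x$. Hence $x$ runs in increasing order through $\{0\}\cup\{b_j:j\in I\}$, skipping no value, and there are at most $n+1$ rounds. In terms of the final labels, $\cT_x=\{E_j|H_j\in\cS^*:b_j>x\}$, so the test in step 3 says that $\rho(E_iH_i)\le x$. This proves \eqref{RANK}. Each round of step 1 or step 3 needs at most $n$ tests.

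Suppose that $a$ and $a'$ are two solutions and that $a_i<a_i'$ for some $i$. Choose such an $i$ with $a_i$ least, and $C\subseteq E_iH_i$ with $\rho(C)=a_i$. If $C$ falsifies the premise $j\in I$, then $a_j<b_j\le a_i$, so $a_j'\le a_j$. Therefore $a_i'\le\rho'(C)\le\rho(C)=a_i$, a contradiction. By symmetry $a=a'$.

Assertion (a) follows from the definition of $\rho$ and from $b_i>a_i$. Since $E^cH\subseteq\cN(\cS^*)$, we have $d>0$, and (b) follows. A constituent of rank $0$ is not in $E^cH$, and if it is in $\cH(\cS^*)$ it makes $\cC(\cS^*)$ true. This gives (c).
\end{proof}

The number $d$ is the least $b_j$ with $E^cH\,\cN(\cT_{b_j})^c\ne\emptyset$, so it costs at most $n$ further tests. We call it the \emph{order} of the inference for the given strengths.

\begin{definition}
A \emph{profile} is a finite nonempty family of closed intervals $[a_i,b_i]$, $i\in I$, with $0\le a_i<b_i$, together with a number $d$, such that $d$ and every nonzero $a_i$ are right endpoints of intervals of the family. Given a profile:
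\begin{itemize}
\item a \emph{walk} is a sequence $(i_1,\ldots,i_l)$ in $I$, with $l\ge1$ and repetitions allowed, such that $a_{i_1}=0$ and $a_{i_{r+1}}\le b_{i_r}$ for $r<l$; it is \emph{complete} if $b_{i_l}\ge d$;
\item a \emph{packing} is a possibly empty set $J\subseteq I$ whose intervals lie in $[0,d]$ and have pairwise disjoint interiors; it is a \emph{tiling} if their union is $[0,d]$.
\end{itemize}
With $\theta_i=(1-\eps_i)/\eps_i$, we set
\[
W=\sum_{\text{complete walks}}\eps_{i_1}\cdots\eps_{i_l}\in(0,\infty],\qquad
R=\sum_{\text{packings }J}\ \prod_{i\in J}\theta_i .
\]
\end{definition}
By Lemma \ref{RANKS}, a proper inference with given strengths has a profile. Every profile has a tiling: take an interval ending at $d$, then one ending at its left endpoint, and so on until $0$ is reached. In the same way, every index is the last term of some walk. We can now state the main result.

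\begin{theorem}\label{MAIN}
For every proper inference, every choice of strengths and every $\eps\in(0,1)^n$,
\begin{equation}\label{BOUNDS}
\frac1R\ \le\ U(\eps)\ \le\ \frac{W}{1+W},
\end{equation}
where the right side is $1$ if $W=\infty$. Conversely, given any profile, there are two proper inferences with $\cS^*=\cF_n$ which have that profile for the strengths $b_i-a_i$, and such that, for all $\eps$, the first attains the lower bound and the second attains the upper bound.
\end{theorem}
\begin{proof}
\emph{(i) Lower bound.} Let $I_d=\{i\in I:b_i\le d\}$. Define, by descending induction on $a_i$,
\begin{equation}\label{LAM}
\lambda_i=\theta_i\Big(1+\sum_{j\in I_d,\ a_j\ge b_i}\lambda_j\Big),\qquad i\in I_d .
\end{equation}
Then $\lambda_i$ is the contribution to $R$ of the packings whose leftmost interval is $i$, so $R=1+\sum_{i\in I_d}\lambda_i$. Choose a constituent $C_0\subseteq E^cH$ of rank $d$ and, for $i\in I_d$, a constituent $C_i\subseteq E_iH_i$ of rank $a_i$. Let $\mu$ put mass $1$ on $C_0$ and mass $\lambda_i$ on $C_i$, adding the masses of constituents that coincide.

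If $i\in I\setminus I_d$, then $\mu(E_i^cH_i)=0$, because all the chosen constituents have rank at most $d$. If $i\in I_d$, then $C_j$, with $j\in I_d$, can falsify $E_i|H_i$ only when $a_j\ge b_i$. Hence
\[
\theta_i\,\mu(E_i^cH_i)\le\lambda_i\le\mu(E_iH_i),
\]
which gives \eqref{ADM}. Since $\mu(E^cH)\ge1$ and $\mu(H)\le R$, Lemma \ref{EXT} yields $U(\eps)\ge1/R$.

\emph{(ii) Upper bound.} Define a vector $\eta$ and a matrix $\Gamma$, indexed by $I$, by
\[
\eta_i=\eps_i\one_{\{a_i=0\}},\qquad \Gamma_{ij}=\eps_i\one_{\{a_i\le b_j\}} .
\]
The total weight of the walks ending at $i$ is $W_i=\sum_{l\ge0}(\Gamma^l\eta)_i$, and $W=\sum_{b_i\ge d}W_i$.

We may assume $W<\infty$. Then $\sum_l\Gamma^l$ converges. Indeed, fix $i,j\in I$, a walk ending at $j$, and a tiling written from left to right. Continue the walk by any sequence of $l$ steps from $j$ to $i$ counted by $(\Gamma^l)_{ij}$, and then by the tiling. We obtain distinct complete walks, so a positive multiple of $\sum_l(\Gamma^l)_{ij}$ is at most $W$.

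Let $P$ be $\eps$-admissible, and let $\mu$ satisfy \eqref{COH} for $\cG=\cS^*\cup\{E|H\}$. Then \eqref{ADM} holds. Put $v=\mu(EH)$ and $f_i=\mu(E_i^cH_i)$, $i\in I$. A constituent in $H_i$ has rank at least $a_i$. If its rank is positive, it falsifies some $j\in I$ with $b_j\ge a_i$. If its rank is $0$, then $a_i=0$ and it lies in $EH$, by Lemma \ref{RANKS}(c). Thus
\[
\mu(H_i)\le v\one_{\{a_i=0\}}+\sum_{b_j\ge a_i}f_j ,
\]
and so $f\le v\eta+\Gamma f$ componentwise. Iterating, and using $\Gamma^l\to0$, we obtain
\begin{equation}\label{FI}
\mu(E_i^cH_i)\le W_i\,\mu(EH),\qquad i\in I .
\end{equation}
If $v=0$, then \eqref{FI} and Lemma \ref{RANKS}(c) give $\mu(\cH(\cG))=0$, contrary to \eqref{COH}. So $v>0$. Every constituent in $E^cH$ falsifies some $i\in I$ with $b_i\ge d$, whence $\mu(E^cH)\le vW$ and
\[
1-P(E|H)=\frac{\mu(E^cH)}{v+\mu(E^cH)}\le\frac W{1+W}.
\]

For the two constructions, let a profile with $I=\{1,\ldots,n\}$ be given, and let $B_0,B_1,\ldots,B_n$ be a partition of $\Omega$ into nonempty events.

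\emph{(iii) The lower bound is attained.} Set $a_0=d$ and
\[
E_i=B_i,\qquad H_i=B_i\vee\bigvee_{0\le j\le n,\ a_j\ge b_i}B_j,\qquad E|H=B_0^c|\Omega .
\]
In a nonempty subfamily $\cS$, take a member $i$ with $a_i$ least. Then $B_i$ makes $\cC(\cS)$ true, so $\cF_n$ is p-consistent. The event $B_0$ falsifies a premise with $b_i=d$, so $\cC(\cF_n)\subseteq E|H$. Thus the inference is proper and $\cS^*=\cF_n$. The given endpoints yield $\rho(B_j)=a_j$ for $0\le j\le n$. Hence they solve \eqref{RANK}, and the order is $d$.

Let $P$ be $\eps$-admissible and let $\mu$ satisfy \eqref{COH} for $\cG=\cF_n\cup\{E|H\}$. Then $\mu(B_i)\ge\theta_i\sum_{a_j\ge b_i}\mu(B_j)$, and for $i\in I_d$ the sum includes $j=0$. Comparing with \eqref{LAM}, descending induction on $a_i$ gives $\mu(B_i)\ge\lambda_i\mu(B_0)$ for $i\in I_d$. Therefore $1-P(E|H)=\mu(B_0)/\mu(\Omega)\le1/R$.

\emph{(iv) The upper bound is attained.} Set $b_0=0$ and
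\[
E_i=B_i^c,\qquad H_i=\bigvee_{0\le j\le n,\ b_j\ge a_i}B_j,\qquad E=B_0,\qquad H=B_0\vee\bigvee_{b_j\ge d}B_j .
\]
The premise $i$ is false exactly on $B_i$. In a nonempty subfamily $\cS$, take a member $i$ with $a_i$ least, and take $j\in\{0,\ldots,n\}$ with $b_j=a_i$. Then $j$ is not the index of a member of $\cS$, and $B_j$ makes $\cC(\cS)$ true. So $\cF_n$ is p-consistent. As $\cC(\cF_n)=B_0|\Omega\subseteq E|H$ and $E^cH\neq\emptyset$, the inference is proper and $\cS^*=\cF_n$. The given endpoints yield $\rho(B_j)=b_j$. Hence they solve \eqref{RANK}, and the order is $d$.

Put $f^{(N)}=\sum_{l<N}\Gamma^l\eta$, $\mu(B_0)=1$ and $\mu(B_i)=f_i^{(N)}$. Then
\[
\eps_i\mu(H_i)=(\eta+\Gamma f^{(N)})_i=f_i^{(N+1)}\ge\mu(B_i),
\]
so \eqref{ADM} holds. We have $\mu(EH)=1$, and $\mu(E^cH)\to W$ as $N\to\infty$. Lemma \ref{EXT} gives $U(\eps)\ge W/(1+W)$, also when $W=\infty$.
\end{proof}

\begin{remark}
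If $\sigma<1$, the total weight of all nonempty finite sequences in $I$ is $\sigma/(1-\sigma)$. Hence $W/(1+W)\le\sigma$, which is Adams' bound for $\cS^*$. The inequality is strict unless every sequence is a complete walk, that is, unless $a_i=0$ and $b_i\ge d$ for all $i\in I$. Dropping premises can only increase $U$, so the upper bound may also be applied with any $\cS\in\cK$ in place of $\cF_n$. It then refines Adams' bound for $\cS$.
\end{remark}

The number $R$ is computed by \eqref{LAM}. To obtain a finite expression for $W$, we define, for $T\subseteq[0,\infty)$,
\[
Z_T=\sum_J\prod_{i\in J}(-\eps_i),
\]
where $J$ ranges over the subsets of $I$, including the empty set, whose closed intervals are pairwise disjoint and contained in $T$. We put $Z(y)=Z_{[0,y)}$ and $Y(y)=Z_{(0,y)}$ for $0<y\le\infty$, and $Z(0)=1$, $Y(0)=0$. Classifying the sets $J$ by their rightmost interval gives, for $X=Z$ and for $X=Y$,
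\begin{equation}\label{REC}
X(y)=1-\sum_{b_i<y}\eps_iX(a_i),\qquad 0<y\le\infty .
\end{equation}
The $Z_T$ are independence polynomials of interval graphs, taken at negative arguments. The link between such polynomials and generating functions of words goes back to Cartier and Foata \cite{CF69}. The positivity condition below is of the kind found by Shearer \cite{Sh85} for the Lov\'asz local lemma.

\begin{proposition}\label{CLOSED}
For any profile, $W<\infty$ if and only if $Z(\infty)>0$ and $Z(a_i)>0$ for all $i\in I$. In this case
\[
W=\frac{Z(d)Y(\infty)-Y(d)Z(\infty)}{Z(\infty)} .
\]
\end{proposition}
\begin{proof}
Put $\varphi_i=\eps_iZ(a_i)$ and $\psi_i=\eps_iY(a_i)$. By \eqref{REC}, for $x\ge0$,
\begin{equation}\label{TAIL}
\sum_{b_j\ge x}\varphi_j=Z(x)-Z(\infty),\qquad \sum_{b_j\ge x}\psi_j=Y(x)-Y(\infty)+\one_{\{x=0\}} .
\end{equation}
Taking $x=a_i$, and regarding $\eps$ as a vector indexed by $I$, we get
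\[
\varphi-\Gamma\varphi=Z(\infty)\,\eps,\qquad \psi-\Gamma\psi=Y(\infty)\,\eps-\eta .
\]
If the positivity conditions hold, then $\varphi$ is positive and $\Gamma\varphi\le\beta\varphi$ for some $\beta<1$. So $\sum_l\Gamma^l$ converges and $W<\infty$.

Conversely, if $W<\infty$, then $\sum_l\Gamma^l$ converges, as shown in the proof of Theorem \ref{MAIN}, and $\varphi=Z(\infty)\sum_l\Gamma^l\eps$. An index with $a_i=0$ has $\varphi_i=\eps_i>0$. Hence $Z(\infty)>0$, and then every $\varphi_i$ is positive.

In this case $(W_i)_{i\in I}$ is the unique solution of $f-\Gamma f=\eta$, so it equals $\frac{Y(\infty)}{Z(\infty)}\varphi-\psi$. Summing over $b_i\ge d$ by means of \eqref{TAIL} gives the formula.
\end{proof}

When all strengths are $1$, the intervals have the form $[r,r+1]$. The set $I$ splits into nonempty \emph{layers} $L_r=\{i\in I:a_i=r\}$, $r=0,\ldots,m-1$, which form Pearl's partition \cite{Pe90} of $\cS^*$. The order $d$ is an integer with $1\le d\le m\le n$, and the upper bound is given by a continued fraction.

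\begin{corollary}\label{LAYERS}
Given a proper inference with unit strengths and $\eps\in(0,1)^n$, put $s_r=\sum_{i\in L_r}\eps_i$. Define $q_m=0$ and, as long as $q_{r+1}<1$,
\[
q_r=\frac{s_r}{1-q_{r+1}},\qquad r=m-1,\ldots,0 .
\]
Then:
\begin{enumerate}
\item[(a)] $U(\eps)\ge\prod_{r<d}\big(1+\sum_{i\in L_r}\theta_i\big)^{-1}$;
\item[(b)] if $q_r<1$ for all $r$, then
\[
U(\eps)\le\frac{q_0\cdots q_{d-1}}{1-q_0+q_0\cdots q_{d-1}} ,
\]
and otherwise some proper inference with the same profile has $U(\eps)=1$;
\item[(c)] if $s_r\le1/4$ for all $r$, then $U(\eps)\le2^{d+1}s_0\cdots s_{d-1}$, whatever the number of layers.
\end{enumerate}
The bounds in (a) and (b) are attained for every profile with unit strengths. For every $s\in(1/4,1)$ and every integer $d\ge1$, some proper inference of order $d$ with one premise in each layer has $u(s)=1$.
\end{corollary}
\begin{proof}
A packing consists of at most one index from each $L_r$ with $r<d$. This gives (a).

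Suppose $W<\infty$, and put $g_r=\one_{\{r=0\}}+\sum_{b_j\ge r}W_j$. The equation $W_i=\eta_i+\sum_j\Gamma_{ij}W_j$ reads $W_i=\eps_ig_r$ for $i\in L_r$. Therefore
\begin{equation}\label{GREC}
g_0-g_1=1,\qquad g_{r+1}-g_{r+2}=s_rg_r\quad(0\le r<m),\qquad g_{m+1}=0 .
\end{equation}
The ratios $g_{r+1}/g_r$, $0\le r\le m$, are less than $1$ and satisfy the recursion that defines the $q_r$. So they equal the $q_r$, and $W=g_d=q_0\cdots q_{d-1}/(1-q_0)$.

Conversely, if all $q_r<1$, the numbers $g_r=q_0\cdots q_{r-1}/(1-q_0)$ satisfy \eqref{GREC}. Then $f_i=\eps_ig_r$, $i\in L_r$, is a positive solution of $f=\eta+\Gamma f$. It dominates the partial sums of $\sum_l\Gamma^l\eta$, so $W<\infty$. Now (b) and the sharpness of (a) and (b) follow from Theorem \ref{MAIN}.

If all $s_r\le1/4$, descending induction gives $q_r\le2s_r\le1/2$, and (c) follows from $U\le W$. If $s>1/4$, then $s/(1-q)-q\ge s-1/4$ for $q\in[0,1)$. So, when all $s_r=s$ and $m$ is large, some $q_r$ is at least $1$. The construction (iv) then gives the last assertion.
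\end{proof}

We can now extend Theorem \ref{GS} to every order. For $h=1$, assertion 2 below is p-entailment, and assertion 5 says that $\cK$ is nonempty.

\begin{theorem}\label{CHAIN}
Let $\cF_n$ be p-consistent, let $H\nsubseteq E$, and let $h\ge1$ be an integer. The following are equivalent:
\begin{enumerate}
\item $u(t)=O(t^h)$ as $t\to0$;
\item $u(t)=o(t^{h-1})$ as $t\to0$;
\item $u(t)<(t/n)^{h-1}$ for at least one $t\in(0,1)$;
\item $\cF_n$ p-entails $E|H$, and the order for unit strengths is at least $h$;
\item there are nonempty subfamilies $\cS_1,\ldots,\cS_h$ of $\cF_n$ such that $\cC(\cS_1)\subseteq E|H$, each $\cC(\cS_r)$ with $r<h$ is false whenever $\cC(\cS_{r+1})$ is not void, and $\cC(\cS_h)$ is false whenever $E|H$ is false.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications $1\Rightarrow2\Rightarrow3$ are immediate.

$(3\Rightarrow4)$ As $u(t)<1$, the inference is proper by Theorem \ref{GS}. For $\eps_i=t$ we have $1+\sum_{i\in L_r}\theta_i\le n/t$, so Corollary \ref{LAYERS}(a) gives $u(t)\ge(t/n)^d$. Hence $d>h-1$.

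$(4\Rightarrow5)$ Let $\cS_r=\{E_i|H_i\in\cS^*:b_i\ge r\}$ for $1\le r\le h$. These families are nonempty, $\cS_1=\cS^*$, and $\cC(\cS_r)$ is false exactly on the constituents of rank at least $r$. The members of $\cS_{r+1}$ have $a_i\ge r$, so every constituent in $\cH(\cS_{r+1})$ has rank at least $r$. Every constituent in $E^cH$ has rank at least $d\ge h$.

$(5\Rightarrow1)$ Let $nt<1$, let $P$ be $(t,\ldots,t)$-admissible, and let $\mu$ satisfy \eqref{COH} for $\cG=\cS_1\cup\cdots\cup\cS_h\cup\{E|H\}$. By subadditivity, $\mu(\cN(\cS_r))\le nt\,\mu(\cH(\cS_r))$. By hypothesis,
\[
\cH(\cS_1)\subseteq EH\vee\cN(\cS_1),\qquad \cH(\cS_{r+1})\subseteq\cN(\cS_r),\qquad E^cH\subseteq\cN(\cS_h).
\]
It follows that
\[
\mu(\cH(\cS_r))\le\frac{(nt)^{r-1}}{1-nt}\,\mu(EH),\qquad \mu(E^cH)\le\frac{(nt)^h}{1-nt}\,\mu(EH).
\]
Since $\mu(\cH(\cG))>0$, we have $\mu(EH)>0$. Thus $u(t)\le(nt)^h/(1-nt)$.
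\end{proof}

\section{The function $U$}
The strengths in Theorem \ref{MAIN} are free, and in this section we adapt them to $\eps$. For a proper inference this leads to two properties of $U$:
\begin{enumerate}
\item if $\sigma$ is bounded away from $1$ from below, $U(\eps)$ is comparable with a product of some of the $\eps_i$, however different their sizes;
\item along each curve $\eps_i=w_it^{k_i}$, $U$ is asymptotic to $ct^d$, where $c>0$ is the value of one linear program that does not involve $t$.
\end{enumerate}

Given $\eps\in(0,1)^n$, choose the strengths $k_i=-\ln\eps_i$, let $d$ be the resulting order, and put $M(\eps)=e^{-d}$. For any tiling $J$ of this profile,
\[
M(\eps)=\prod_{i\in J}\eps_i .
\]
By Lemma \ref{RANKS}, $M(\eps)$ is found with $O(n^2)$ satisfiability tests.

Let $\gamma_n$ be the largest product of positive integers whose sum is $n$, with $\gamma_0=1$. This sequence is nondecreasing and satisfies $p\,\gamma_{n-p}\le\gamma_n$. Since $p\le3^{p/3}$ for every positive integer $p$, we have $\gamma_n\le3^{n/3}$, with equality when $3$ divides $n$. The way this sequence enters the next proof is familiar from the Moon--Moser bound on maximal cliques \cite{MM65}.

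\begin{theorem}\label{MONO}
For every proper inference with $n$ premises and every $\eps\in(0,1)^n$,
\[
U(\eps)\ge\frac{M(\eps)}{\gamma_n},\qquad\text{and, if }\sigma<1,\qquad U(\eps)\le\frac{\gamma_n\,M(\eps)}{1-\sigma}.
\]
For every $n$, neither occurrence of $\gamma_n$ can be replaced by a smaller constant.
\end{theorem}
\begin{proof}
\emph{(i) Lower bound.} For $x\ge0$, let $R(x)$ be defined as $R$ is, with $[0,x]$ in place of $[0,d]$, and let $\nu(x)$ be the number of $i\in I$ with $b_i\le x$. We prove by induction on $\nu(x)$ that
\[
R(x)\le\gamma_{\nu(x)}e^x .
\]
Classifying packings by their rightmost interval gives $R(x)=1+\sum_{b_i\le x}\theta_iR(a_i)$. Since $\theta_i=e^{k_i}-1=\int_{a_i}^{b_i}e^{y-a_i}\,dy$,
\[
R(x)=1+\int_0^xe^y\sum_{i:\ a_i<y<b_i\le x}e^{-a_i}R(a_i)\,dy .
\]
Fix $y$ and suppose that the inner sum has $p\ge1$ terms. For each index $i$ in it, none of these $p$ intervals is contained in $[0,a_i]$, so $\nu(a_i)\le\nu(x)-p$. By induction the sum is at most $p\,\gamma_{\nu(x)-p}\le\gamma_{\nu(x)}$. Hence $R(x)\le1+\gamma_{\nu(x)}(e^x-1)\le\gamma_{\nu(x)}e^x$. Now take $x=d$ and apply Theorem \ref{MAIN}.

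\emph{(ii) Upper bound.} Let $\sigma<1$. For $G\subseteq I$, let $\zeta(G)$ be the sum of $\prod_{i\in J}(-\eps_i)$ over the sets $J\subseteq G$ with pairwise disjoint intervals. For $i\in G$ we have $\zeta(G)=\zeta(G\setminus\{i\})-\eps_i\zeta(G')$, where $G'$ consists of the members of $G$ whose intervals miss $[a_i,b_i]$. By induction on $|G|$,
\[
0<1-\sum_{i\in G}\eps_i\le\zeta(G)\le1 .
\]
So every $Z_T$ lies in $[1-\sigma,1]$. For $0\le x<y\le\infty$ put
\[
D(x,y)=Z(x)Y(y)-Y(x)Z(y).
\]
Proposition \ref{CLOSED} gives $W=D(d,\infty)/Z(\infty)$.

Let $0<x<y$. A family of pairwise disjoint intervals either contains exactly one interval with $a_i<x\le b_i$, or splits into a family in $[0,x)$ and a family in $[x,\infty)$. Thus, for $X=Z$ and for $X=Y$,
\[
X(y)=X(x)\,Z_{[x,y)}-\sum_{a_i<x\le b_i<y}\eps_i\,X(a_i)\,Z_{(b_i,y)} .
\]
When we substitute this in $D(x,y)$, the terms with $Z_{[x,y)}$ cancel, and
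\begin{equation}\label{DREC}
D(x,y)=\sum_{a_i<x\le b_i<y}\eps_i\,Z_{(b_i,y)}\,D(a_i,x).
\end{equation}
Let $\nu'(y)$ be the number of $i\in I$ with $b_i<y$. We prove by induction on $\nu'(y)$ that
\[
0\le D(x,y)\le\gamma_{\nu'(y)}e^{-x}.
\]
This is clear if $x=0$, since $D(0,y)=Y(y)$, and also if $x>0$ and the sum \eqref{DREC} is empty. If the sum has $p\ge1$ terms, then $\nu'(x)\le\nu'(y)-p$. Each term is nonnegative and at most
\[
e^{-k_i}\gamma_{\nu'(y)-p}\,e^{-a_i}=\gamma_{\nu'(y)-p}\,e^{-b_i}\le\gamma_{\nu'(y)-p}\,e^{-x},
\]
and the claim follows. Therefore $U(\eps)\le W\le\gamma_ne^{-d}/(1-\sigma)$.

\emph{(iii) Optimality.} Write $n=n_0+\cdots+n_{m-1}$ with $n_0\cdots n_{m-1}=\gamma_n$. Take the profile with $n_r$ copies of $[r,r+1]$ and $d=m$, and the two inferences of Theorem \ref{MAIN}. For $\eps=(t,\ldots,t)$ the strengths $-\ln t$ only rescale this profile, so $M(\eps)=t^m$. As $t\to0$ we have $\sigma\to0$ and $q_r\sim n_rt$. By Corollary \ref{LAYERS}, $u(t)\sim t^m/\gamma_n$ for the first inference and $u(t)\sim\gamma_nt^m$ for the second.
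\end{proof}

For property 2, fix strengths $k_i$ and numbers $w_i>0$. Take one unknown $y_C\ge0$ for each constituent $C\subseteq H\vee\cH(\cS^*)$, and write $y(A;x)$ for the sum of the $y_C$ with $C\subseteq A$ and $\rho(C)=x$. Let $c$ be the value of the linear program
\begin{equation}\label{LP}
\begin{array}{ll}
\text{maximize}& y(E^cH;d)\\[2pt]
\text{subject to}& y(EH;0)=1,\\[2pt]
& y(E_i^cH_i;b_i)\le w_i\,y(H_i;a_i),\quad i\in I .
\end{array}
\end{equation}

\begin{theorem}\label{ASYM}
Given a proper inference, let $\eps_i(t)=w_it^{k_i}$, with $w_i,k_i>0$, and let $d$ be the order for the strengths $k_i$. Then
\[
\lim_{t\to0}\frac{U(\eps(t))}{t^d}=c,\qquad
\Big(\sum_{\text{tilings }J}\ \prod_{i\in J}w_i^{-1}\Big)^{-1}\le c\le\sum_{\text{tilings }J}\ \prod_{i\in J}w_i .
\]
For every profile, each of the two bounds on $c$ is attained by some proper inference.
\end{theorem}
\begin{proof}
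Along a walk, $b_{i_1}=k_{i_1}$ and $b_{i_{r+1}}\le b_{i_r}+k_{i_{r+1}}$. So the strengths of a walk ending at $i$ add up to at least $b_i$, with equality exactly when each interval begins where the previous one ends. For small $t$, the walks longer than $N$ have total weight at most $\sigma^{N+1}/(1-\sigma)$, which is $o(t^{\max_j b_j})$ if $N$ is large enough. The strengths of a packing add up to at most $d$, with equality exactly for tilings. Hence $W_i=O(t^{b_i})$, and
\[
t^{-d}\,W\to\sum_{\text{tilings }J}\ \prod_{i\in J}w_i,\qquad t^dR\to\sum_{\text{tilings }J}\ \prod_{i\in J}w_i^{-1}.
\]
By Theorem \ref{MAIN}, it only remains to prove that $U(\eps(t))/t^d\to c$.

Choose a sequence $t\to0$ and $\eps(t)$-admissible assessments $P_t$ such that $(1-P_t(E|H))/t^d$ tends to $\limsup U(\eps(t))/t^d$. Let $\mu_t$ be the masses used in part (ii) of the proof of Theorem \ref{MAIN}, normalized by $\mu_t(EH)=1$. A constituent of rank $x>0$ falsifies some $i\in I$ with $b_i=x$, so its mass is $O(t^x)$ by \eqref{FI}. A constituent of rank $0$ in $H\vee\cH(\cS^*)$ has mass at most $1$. Passing to a subsequence, we may assume that $\mu_t(C)/t^{\rho(C)}\to y_C$ for every $C\subseteq H\vee\cH(\cS^*)$.

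Clearly $y(EH;0)=1$. Dividing \eqref{ADM} by $t^{b_i}$ and using Lemma \ref{RANKS}(a), we see that $y$ satisfies the inequalities in \eqref{LP}. Moreover $\mu_t(H)\to1$ and $\mu_t(E^cH)/t^d\to y(E^cH;d)$. So the upper limit is at most $c$.

Conversely, let $y$ be feasible. For a fixed small $\tau>0$, the vector $z_C=\tau^{\rho(C)}$ satisfies the inequalities in \eqref{LP} strictly, because the left side is $O(\tau^{b_i})$ and the right side is at least $w_i\tau^{a_i}$. The same is then true of $y'=y+\xi z$ for every $\xi>0$. Put $\mu_t(C)=y'_Ct^{\rho(C)}$ for $C\subseteq H\vee\cH(\cS^*)$, and $\mu_t(C)=0$ otherwise. By strictness, $\mu_t$ satisfies \eqref{ADM} for all small $t$. Lemma \ref{EXT} gives
\[
\liminf_{t\to0}\frac{U(\eps(t))}{t^d}\ge\frac{y'(E^cH;d)}{y'(EH;0)} .
\]
Letting $\xi\to0$ and taking the supremum over $y$ shows that the lower limit is at least $c$.
\end{proof}

\begin{remark}
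Since $c>0$, we have $U(\eps(t))=O(t^j)$ if and only if $j\le d$. Together with the two trivial cases of Section 2.3, this answers the question of \cite{Ba96} in the setting of coherence, for p-consistent premises and finite strengths. If there is only one tiling $J$, then $c=\prod_{i\in J}w_i$ and no linear program is needed.
\end{remark}

The first example compares the general bound with two familiar rules.

\begin{example}[\emph{Modus tollens and weak contraposition}]
Let $A,B$ be logically independent, and take the premises $B^c|\Omega$ and $B|A$, with $\eps_1+\eps_2<1$. Their quasi conjunction is $A^cB^c|\Omega$, which implies both $A^c|\Omega$ and $A^c|B^c$. For either conclusion $\cS^*=\cF_2$, and the layers are $L_0=\{1\}$ and $L_1=\{2\}$. We have $\rho(AB)=1$ and $\rho(AB^c)=2$.

The conclusion $A^c|\Omega$ has order $1$. Corollary \ref{LAYERS} gives $U\le\eps_1/(1-\eps_2)$, which is Wagner's bound for modus tollens \cite{Wa04}. The conclusion $A^c|B^c$ (weak contraposition; cf.\ \cite{CPS26}) has order $2$, and
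\[
U\le\frac{\eps_1\eps_2}{(1-\eps_1)(1-\eps_2)} .
\]
Equality holds, because the masses on $A^cB^c$, $AB$, $AB^c$ reproduce the construction (iv) of Theorem \ref{MAIN}. For $\eps_1=\eps_2=0.01$ the value is about $0.000102$, whereas Adams' bound is $0.02$.
\end{example}

The second example shows that the ranking has to be computed in $\cS^*$.

\begin{example}
Let $A,B,G$ be logically independent, let
\[
\cF_3=\{A|\Omega,\ B|A^c,\ (A\vee B)|G\},\qquad E|H=(A\vee B)|G,
\]
and take unit strengths. If \eqref{RANK} is solved for the whole family $\cF_3$, then $H$ has rank $0$ and $E^cH$ has rank $2$, which suggests order $2$. However, step 1 of Algorithm \ref{ALG} deletes the first premise, by means of $AG^c$, and then the second, by means of $A^cBG^c$. So $\cS^*$ consists of the third premise and $d=1$. Indeed, Theorem \ref{MAIN} gives $U(\eps)=\eps_3$.
\end{example}

\section{Conclusions}
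The subfamily $\cS^*$ of Gilio and Sanfilippo, which certifies p-entailment, also measures it. For a proper inference, its profile gives the exact exponent of the transmitted uncertainty, together with lower and upper bounds valid for all $\eps\in(0,1)^n$. When $\sigma<1$, it determines that uncertainty up to the factors $1/\gamma_n$ and $\gamma_n/(1-\sigma)$, where $\gamma_n\le3^{n/3}$ is optimal. Entailment of order at least $h$ corresponds to a chain of $h$ quasi conjunctions.

The bounds \eqref{BOUNDS} are sharp among the inferences with a given profile, and a particular inference may lie strictly between them. Its leading constant is then given by \eqref{LP}, which can have exponentially many unknowns. It would be useful to know for which classes of knowledge bases this constant can be computed efficiently.

\begin{thebibliography}{99}
\bibitem{Ad75} E.W. Adams, The Logic of Conditionals, Reidel, Dordrecht, 1975.
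\bibitem{Ad81} E.W. Adams, Transmissible improbabilities and marginal essentialness of premises in inferences involving indicative conditionals, J. Philos. Logic 10 (1981) 149--177.
\bibitem{AL75} E.W. Adams, H.P. Levine, On the uncertainties transmitted from premises to conclusions in deductive inferences, Synthese 30 (1975) 429--460.
\bibitem{Ba96} D. Bamber, Entailment in probability of thresholded generalizations, in: Proc. UAI 1996; arXiv:1302.3555.
\bibitem{BG00} V. Biazzo, A. Gilio, A generalization of the fundamental theorem of de Finetti for imprecise conditional probability assessments, Int. J. Approx. Reason. 24 (2000) 251--272.
\bibitem{BGLS02} V. Biazzo, A. Gilio, T. Lukasiewicz, G. Sanfilippo, Probabilistic logic under coherence, model-theoretic probabilistic logic, and default reasoning in System P, J. Appl. Non-Classical Logics 12 (2002) 189--213.
\bibitem{CF69} P. Cartier, D. Foata, Probl\`emes combinatoires de commutation et r\'earrangements, Lecture Notes in Math. 85, Springer, 1969.
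\bibitem{CPS26} L. Castronovo, N. Pfeifer, G. Sanfilippo, Probabilistic weak contraposition, arXiv:2611.39500 (2026).
\bibitem{DP94} D. Dubois, H. Prade, Conditional objects as nonmonotonic consequence relationships, IEEE Trans. Syst. Man Cybern. 24 (1994) 1724--1740.
\bibitem{Gi02} A. Gilio, Probabilistic reasoning under coherence in System P, Ann. Math. Artif. Intell. 34 (2002) 5--34.
\bibitem{GS13} A. Gilio, G. Sanfilippo, Probabilistic entailment in the setting of coherence: The role of quasi conjunction and inclusion relation, Int. J. Approx. Reason. 54 (2013) 513--525; arXiv:1301.0958.
\bibitem{GS13b} A. Gilio, G. Sanfilippo, Quasi conjunction, quasi disjunction, t-norms and t-conorms: Probabilistic aspects, Inform. Sci. 245 (2013) 146--167; arXiv:1303.5016.
\bibitem{GS19} A. Gilio, G. Sanfilippo, Generalized logical operations among conditional events, Appl. Intell. 49 (2019) 79--102; arXiv:1804.10447.
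\bibitem{GS21} A. Gilio, G. Sanfilippo, Iterated conditionals and characterization of p-entailment, arXiv:2109.04776 (2021).
\bibitem{GP92} M. Goldszmidt, J. Pearl, Reasoning with qualitative probabilities can be tractable, in: Proc. UAI 1992, pp. 112--120; arXiv:1303.5406.
\bibitem{MM65} J.W. Moon, L. Moser, On cliques in graphs, Israel J. Math. 3 (1965) 23--28.
\bibitem{Pe90} J. Pearl, System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning, in: Proc. TARK 1990, pp. 121--135.
\bibitem{Sh85} J.B. Shearer, On a problem of Spencer, Combinatorica 5 (1985) 241--245.
\bibitem{Wa04} C.G. Wagner, Modus tollens probabilized, Brit. J. Philos. Sci. 55 (2004) 747--753.
\bibitem{WPV04} P. Walley, R. Pelessoni, P. Vicig, Direct algorithms for checking consistency and making inferences from conditional probability assessments, J. Statist. Plann. Inference 126 (2004) 119--151.
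\end{thebibliography}
\end{document}
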